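# SHARP MINIMAX RATES FOR CONVEX LIPSCHITZ FUNCTIONALS OF GAUSSIAN INPUTS IN AN ARBITRARY NORM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $\mu$ be a centered Gaussian measure on any separable Banach space, and let $q(t)$ be the radius of the centered ball of measure $e^{-t}$. We assume only that $q$ decays at a two-sided polynomial rate. We prove that the minimax $L^2(\mu)$ error for recovering a convex 1-Lipschitz functional from $m$ evaluations has order $q(\log m)/\log m$. Passive noisy samples and randomized adaptive exact queries give the same order, and a single passive estimator attains it without knowing $\mu$. Deterministic queries lose exactly a factor $\log m$, and the optimal randomized integration error is $m^{-1/2}q(\log m)/\log m$. No condition is placed on the geometry of the norm or on a series expansion of the input. The upper bound turns optimal transport onto small balls into a diffusion matrix, and shows that a Moreau envelope in this metric gains a derivative while remaining stably invertible in $L^2$. The results count evaluations, not computation.

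## 1 INTRODUCTION

Many responses to a random path or field are convex and Lipschitz. Examples include maxima, ranges, norms, lookback payoffs, and optimal values of maximization problems with a random linear objective. The norm in which they are stable is often not a Hilbert norm. The maximum of a path, for instance, is 1-Lipschitz for the supremum norm and discontinuous for the $L^2$ norm.

Our starting point is Anonymous (2027). For Gaussian inputs in a Hilbert space with covariance eigenvalues of order $j^{-\tau}$, that paper finds the minimax error $(\log m)^{-(\tau+1)/2}$ for bounded Lipschitz functionals. This is smaller by a factor $\log m$ than the distance from a typical input to the best set of $m$ points. Its proof uses the eigenbasis, so it does not show whether the gain belongs to Hilbert geometry. It also leaves open whether adaptive queries help on classes with more structure.

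We answer both questions for convex functionals. In every norm, and for every Gaussian law whose small-ball radius $q$ satisfies the regularity condition (1),

$$\text{minimax error}\ \asymp\ \frac{q(\log m)}{\log m}.$$

Adaptivity and exact answers do not improve this order. In the Hilbert model above it equals $(\log m)^{-(\tau+1)/2}$, so convexity does not improve that rate either. In fixed dimension, by contrast, convexity is worth an extra derivative.

**The quantitative gap.** For general Gaussian measures on Banach spaces, the best earlier upper bound we know comes from quantization and has order $q(\log m)$. For randomized integration of Lipschitz functionals, Creutzig et al. (2009) obtain the upper bound $m^{-1/2}q(\log m)$. Their general lower bound is $m^{-1/2}q(\log m)/\log m$ along a subsequence. We show that this lower order holds at every large $m$, that convex integrands already force it, and that it is attained on the convex class. We do not prove the upper bound for nonconvex functionals.

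Section 2 reviews earlier work. Sections 3–4 give the main theorem and the ideas behind it. Section 5 treats unknown covariance, integration and deterministic queries. Appendices A–F contain the proofs.

## 2 RELATED WORK

**Hilbert inputs.** Adcock et al. (2026) formulate the minimax problem for Lipschitz operators. Anonymous (2027) solves the scalar Gaussian case, and we adopt its three experiments. Liu (2026) determines the dependence on output dimension and the rate for deterministic sites under product laws. Bizeul & Klartag (2025) study Euclidean Lipschitz regression in high dimension. These works use a Euclidean Lipschitz condition.

**Convex functions.** In fixed dimension $d$, convex Lipschitz functions on a cube have metric entropy of order $\epsilon^{-d/2}$, with constants depending on $d$ (Bronshtein, 1976; Guntuboyina & Sen, 2013). Here the relevant dimension is about $\log m$, so those constants decide the rate. Kratsios (2026) studies structure-preserving reconstruction of convex Lipschitz functionals on Hilbert spaces.

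**Recovery versus integration.** Creutzig et al. (2009) use control variates for upper bounds. For lower bounds they use the gap between the two nearest codewords, together with the random-sign method of Bakhvalov (1959). Our hard family is a convex version of this construction. Its exponential offsets come from Miller et al. (2013).

**Analytic tools.** We use the envelope of Moreau (1965), the transport computation of Talagrand (1996), the contraction theorem of Caffarelli (2000), and the covering argument of Kuelbs & Li (1993). Lemma C.2 builds a smoothed Malliavin–Stein kernel (Nourdin & Peccati, 2009). Lemma C.3 adapts the transport proof of the logarithmic Sobolev inequality in Cordero-Erausquin (2002). Lemma D.1 uses the argument behind the K-convexity estimate in Pisier (1989). The main new step is the variable-metric envelope of Lemma E.1.

## 3 PROBLEM SETUP AND MAIN RESULT

Let $(\mathbb X,\|\cdot\|)$ be a real separable Banach space with closed unit ball $K$. Let $X\sim\mu$ be a nonzero centered Gaussian vector in $\mathbb X$. Define $q(t)$ by $\mu(q(t)K)=e^{-t}$. We assume that for some $0<\alpha\le\beta<\infty$ and $C_0\ge1$,

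$$C_0^{-1}u^{-\beta}\le \frac{q(ut)}{q(t)}\le C_0u^{-\alpha}\qquad(u,t\ge1).\tag{1}$$

This holds whenever $-\log\mu(rK)\asymp r^{-a}\log^b(1/r)$ as $r\to0$, with $a>0$ and $b\in\mathbb R$. The target class is

$$\mathcal C=\{f:\mathbb X\to\mathbb R\ \text{convex}:\ |f(0)|\le1,\ |f(x)-f(y)|\le\|x-y\|\}.$$

| Experiment | Data |
|---|---|
| $\mathsf P,1$ | $m$ iid inputs $X_t\sim\mu$, with labels $Y_t=f(X_t)+\varepsilon_t$ |
| $\mathsf A,1$ | At most $m$ adaptive queries $x_t\in\mathbb X$, answered by $f(x_t)+\varepsilon_t$ |
| $\mathsf A,0$ | At most $m$ adaptive queries, answered by $f(x_t)$ |

The errors $\varepsilon_t$ are independent standard normals. Procedures are measurable, may depend on $\mu$, and may use a random seed independent of $f$. For an experiment $\mathsf B$, set

$$R_m^{\mathsf B}=\inf_{\hat f}\sup_{f\in\mathcal C}\mathbb E\|\hat f-f\|_{L^2(\mu)},\qquad Q_m^{\mathsf B}=\inf_{\hat f}\sup_{f\in\mathcal C}\mathbb E\|\hat f-f\|^2_{L^2(\mu)}.$$

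**Theorem 1 (sharp rate in every norm).** Assume (1), and put $\epsilon_m=q(\log m)/\log m$. In each of the three experiments, for all sufficiently large $m$,

$$R_m^{\mathsf B}\asymp\epsilon_m,\qquad Q_m^{\mathsf B}\asymp\epsilon_m^2.$$

Throughout, constants and thresholds may depend on $(\mathbb X,\mu)$. They do not depend on $m$, on $f$, or on any auxiliary dimension.

Table 1: Examples. The small-ball orders are known; see Li & Shao (2001) and, for the last row, Talagrand (1994).

| Input and norm | Order of $q(t)$ | Minimax error |
|---|---|---|
| Hilbert norm, eigenvalues $\asymp j^{-\tau}$, $\tau>1$ | $t^{-(\tau-1)/2}$ | $(\log m)^{-(\tau+1)/2}$ |
| Fractional Brownian motion of index $H$, supremum or $L^p$ norm | $t^{-H}$ | $(\log m)^{-1-H}$ |
| Brownian sheet on $[0,1]^2$, supremum norm | $t^{-1/2}(\log t)^{3/2}$ | $(\log\log m/\log m)^{3/2}$ |

## 4 PROOF OVERVIEW

### 4.1 Comparison of observation models

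A learner with exact queries can sample from $\mu$ and add its own noise. It is therefore enough to prove the lower bound for $R_m^{\mathsf A,0}$ and the upper bound for $Q_m^{\mathsf P,1}$. Jensen's inequality gives the remaining bounds.

### 4.2 Lower bound via convex bumps

Adding bumps usually destroys convexity. We avoid this by starting from the average of the two largest members of a family of affine functions. On each cell, the largest member can then be restored independently.

**Lemma 2 (convex bumps).** Assume (1). There is $c>0$ with the following property for all large $k$. There exist $g_0\in\mathcal C$, a Borel set $G$, and continuous $b_1,\dots,b_N\ge0$ with pairwise disjoint sets $C_i=\{b_i>0\}$, such that $g_0+\sum_{i\in J}b_i\in\mathcal C$ for every $J$, and

$$\mu(G)\ge\tfrac14,\qquad \mu(G\cap C_i)\le e^{-ck},\qquad \sum_ib_i\ge c\,q(k)/k\ \text{ on }G.$$

### 4.3 Upper bound via a variable-metric envelope

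**Theorem 3 (entropy).** Assume (1). For all large $k$, the class $\mathcal C$ has an $L^2(\mu)$-net of radius $Cq(k)/k$ consisting of at most $\exp(e^{Ck})$ of its own members.

In Gaussian coordinates, we construct a positive matrix field $A$ with two properties.

1. The diffusion $\mathcal L=\operatorname{div}_\gamma(A\nabla)$ has drift of size $O(q(k))$ in the Banach norm.
2. After a negligible potential is added, $-\mathcal L$ has at most $e^{Ck}$ eigenvalues below $k$.

For convex $f$, the first property bounds $\mathcal Lf$ in $L^1$. An $L^2$ bound is impossible because $f$ can have kinks. We therefore replace $f$ by its Moreau envelope $v_f$ in the metric $A^{-1}$ and prove

$$\|\mathcal Lv_f\|_2\le Cq(k),\qquad \|f-g\|_2\le C\|v_f-v_g\|_2.$$

The envelopes then lie within $Cq(k)/k$ of a space of dimension $e^{Ck}$. The envelope need not approximate $f$ at this accuracy. The second inequality is what transfers a cover of the envelopes back to $\mathcal C$.

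## 5 UNKNOWN COVARIANCE, INTEGRATION AND DETERMINISTIC QUERIES

**Theorem 4 (one estimator for all laws).** For each $\mathbb X$ there is a passive estimator, depending only on the norm and the data, with the following property. For every centered Gaussian $\mu$ satisfying (1) and all large $m$,

$$\sup_{f\in\mathcal C}\mathbb E\|\hat f-f\|^2_{L^2(\mu)}\le C\epsilon_m^2 .$$

**Corollary 5.** Assume (1), with $\mu$ known and at most $m$ adaptive exact queries. For large $m$:

1. The minimax root mean squared error of randomized estimates of $\int f\,d\mu$ over $\mathcal C$ has order $m^{-1/2}\epsilon_m$.
2. The minimax $L^2(\mu)$ recovery error of deterministic procedures over $\mathcal C$ has order $q(\log m)$.

## 6 CONCLUSION

Under (1), the small-ball function determines the order of the recovery and integration errors for convex Lipschitz functionals, whatever the norm. Our lower bounds also apply without convexity. The upper bound uses positivity of the Hessian, and we leave open whether it holds for all Lipschitz functionals in every Banach space. An efficient replacement for our search over a net would also be of interest.

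## A GAUSSIAN PRELIMINARIES

Let $T$ be the unit ball of $\mathbb X^*$. Let $B_\mu$ be the unit ball of the Cameron–Martin space, whose norm is written $|h|$. For $\xi\in\mathbb X^*$, put $|\xi|=\|\xi\|_{L^2(\mu)}=\sup_{B_\mu}\xi$. We use the following standard facts (Bogachev, 1998).

**(G1) Anderson's inequality.** The centered Gaussian measure of a symmetric convex set cannot increase when the set is translated or the covariance is increased.

**(G2) Borell's inequality.** We have $\mu(q(n)K+tB_\mu)\ge\Phi(t-\sqrt{2n})$, where $\Phi$ is the normal distribution function.

**(G3) Covering.** The set $\sqrt nB_\mu$ is covered by at most $e^{3n/2}$ translates of $2q(n)K$. Indeed, balls of radius $q(n)$ about points more than $2q(n)$ apart are disjoint. By the Cameron–Martin formula, each such ball centered in $\sqrt nB_\mu$ has measure at least $e^{-n/2}e^{-n}$.

On a Euclidean space, $\gamma$ is the standard Gaussian measure. For a vector field $W$, write $(\nabla W)_{ij}=\partial_jW_i$ and $\operatorname{div}_\gamma W=\operatorname{div}W-\langle x,W\rangle$. For a symmetric matrix field $A$, define $\langle\operatorname{div}_\gamma A,u\rangle=\operatorname{div}_\gamma(Au)$ for constant $u$. If $W$ is Lipschitz, then

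$$\mathbb E\operatorname{div}_\gamma W=0,\qquad \mathbb E(\operatorname{div}_\gamma W)^2=\mathbb E|W|^2+\mathbb E\operatorname{tr}[(\nabla W)^2].\tag{A.1}$$

The Mehler operator $P_\rho g(x)=\mathbb Eg(\rho x+\sqrt{1-\rho^2}Z)$ multiplies the Hermite component of degree $i$ by $\rho^i$. Gaussian integration by parts and Bessel's inequality give, for vector-valued $g$,

$$\|\nabla^iP_\rho g\|_{\rm HS}^2\le i!\Big(\frac{\rho^2}{1-\rho^2}\Big)^iP_\rho|g|^2\le P_\rho|g|^2\qquad(i\le2,\ 0\le\rho\le\tfrac12).\tag{A.2}$$

## B CONVEX BUMPS AND LOWER BOUNDS

### B.1 Proof of Lemma 2

Let $T_\eta=\{\xi\in T:|\xi|\le\eta\}$. By Hahn–Banach,

$$\|x\|_\eta:=\inf_h\{\|x-h\|+\eta|h|\}=\sup_{\xi\in T_\eta}\xi(x).$$

By (G2), for every $n\ge1$,

$$\mathbb E\|X\|_\eta\le q(n)+3\eta\sqrt n.\tag{B.1}$$

Set $r=q(k)/2$ and $\eta=2q(k/3)/\sqrt{k/3}$. Condition (1) gives $\eta\asymp r/\sqrt k$. By (G3), the set $(r/\eta)B_\mu$ is covered by $e^{k/2}$ translates of $rK$. Hence (G1) yields

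$$\mu\{\|x\|_\eta<r\}\le e^{k/2}\mu(2rK)=e^{-k/2}.$$

**A finite family of slopes.** By (1), choose a constant $L$ with $q(Lk)\le r/800$. Put $\eta'=q(Lk)/\sqrt{Lk}$, so that $\mathbb E\|X\|_{\eta'}\le r/200$. Let $\xi_1,\dots,\xi_N$ be a maximal $\eta'$-separated subset of $T_\eta$. Sudakov's inequality and (B.1) give

$$\log N\le C(\mathbb E\|X\|_\eta/\eta')^2\le Ck.$$

Each $\xi\in T_\eta$ satisfies $(\xi-\xi_i)/2\in T_{\eta'}$ for some $i$. Thus $\max_i\xi_i(x)\ge\|x\|_\eta-2\|x\|_{\eta'}$. By Markov's inequality,

$$\mu\{\max_i\xi_i\ge r/2\}\ge0.98-e^{-k/2}.\tag{B.2}$$

Choose a constant $c_1>0$ with $r^2/(32\eta^2)\ge2c_1k$. The Gaussian tail bound gives

$$\mu\{\max_{i\in J}\xi_i\ge r/4\}\le e^{-c_1k}\qquad\text{whenever }|J|\le e^{c_1k}.\tag{B.3}$$

In particular $N\ge2$ for large $k$.

**Offsets.** Put $a=r/[4(\log N+3)]$ and $\ell_i=\xi_i+aE_i$, with independent standard exponential variables $E_i$. For fixed $x$, memorylessness gives

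$$\mathbb P\{\ell_i(x)\ge\max_{j\ne i}\ell_j(x)+a\}\ge e^{-1}\,\mathbb P\{\ell_i(x)\ge\max_{j\ne i}\ell_j(x)\}.$$

Summing over $i$, the two largest values differ by at least $a$ with probability at least $e^{-1}$. Also $\max_iaE_i\le r/4$ with probability at least $1-e^{-3}$. By Fubini, we can fix offsets in $[0,r/4]$ for which the gap is at least $a$ on a set of measure at least $0.31$.

Let $C_i=\{\ell_i>\max_{j\ne i}\ell_j\}$. Call $C_i$ heavy if $\mu(C_i)>e^{-c_1k}$. There are at most $e^{c_1k}$ heavy cells. If $x\in C_i$ and $\max_j\xi_j(x)\ge r/2$, then $\xi_i(x)\ge r/4$. By (B.2) and (B.3), the heavy cells have total measure at most $0.02+o(1)$. Remove them from the set where the gap is at least $a$, and call the result $G$. Then $\mu(G)\ge1/4$ for large $k$.

**The functions.** Define

$$g_0=\max_{i\ne j}\tfrac12(\ell_i+\ell_j),\qquad b_i=(\ell_i-g_0)_+.$$

The function $b_i$ equals half the gap on $C_i$ and vanishes elsewhere. Hence

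$$g_0+\sum_{i\in J}b_i=\max\{g_0,\max_{i\in J}\ell_i\}.$$

This function is convex and 1-Lipschitz, and its value at zero lies in $[0,r/4]\subset[0,1]$ for large $k$. Finally, $\sum_ib_i\ge a/2\ge cq(k)/k$ on $G$. ∎

### B.2 Randomized queries

Take $k=\lceil c^{-1}\log(16m)\rceil$ in Lemma 2, and put $h=cq(k)/k\asymp\epsilon_m$. Group the cells greedily into $2m$ disjoint groups, each meeting $G$ in measure between $1/(16m)$ and $1/(8m)$. The bumps in each group have total integral at least $h/(16m)$. Include each group in $J$ according to an independent fair bit.

An exact answer depends on at most one bit, and the query determines which one. By induction over queries, the unvisited bits remain independent and fair given the seed and transcript. At least $m$ bits are unvisited.

The conditional expected $L^1(\mu)$ error of any output is therefore at least $m\cdot h/(32m)=h/32$. The conditional variance of $\int f\,d\mu$ is at least $m(h/(32m))^2$. These are the lower bounds in Theorem 1 and Corollary 5(1).

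### B.3 Deterministic queries

Take $k=\lceil c_1^{-1}\log m\rceil$, and run the procedure on $f=\max_i\xi_i$. Keep one maximizing index for each query, and let $g$ be the maximum over the kept indices. Both functions lie in $\mathcal C$ and give the same transcript. By (B.2) and (B.3), $f-g\ge r/4$ on a set of measure at least $0.9$. This proves the lower bound in Corollary 5(2).

## C A DIFFUSION MATRIX FROM A SMALL BALL

In this appendix $E$ is a finite-dimensional Euclidean space with a second norm $\|\cdot\|$. We assume

$$\gamma\{\|x\|\le r\}=e^{-\phi},\qquad \phi\le\kappa,\qquad\kappa\ge1.$$

All constants in this appendix are universal.

Let $F$ be the Brenier map from $\gamma$ to $\gamma$ conditioned on $\{\|x\|\le r\}$. It is the gradient of a convex function, it is odd by uniqueness, and $\|F\|\le r$. The target has a log-concave density with respect to $\gamma$, so $F$ is 1-Lipschitz (Caffarelli, 2000). Almost everywhere, $0\prec\nabla F\preceq I$ and the change-of-variables equation holds (McCann, 1997). Set

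$$\delta(x)=x-F(x),\qquad \psi=\operatorname{tr}(\nabla F-I-\log\nabla F)+\tfrac12|\delta|^2 .$$

**Lemma C.1.** We have $\psi\ge\frac12(\|\nabla\delta\|_{\rm HS}^2+|\delta|^2)$, $\mathbb E\psi\le\kappa$, and $\mathbb Ee^{\psi/8}\le e^{\kappa/4}$.

*Proof.* The first claim follows from $-y-\log(1-y)\ge y^2/2$. The change-of-variables equation reads

$$-\log\det\nabla F=\phi+\langle x,\delta\rangle-\tfrac12|\delta|^2.$$

Thus $\psi=\phi-\operatorname{div}_\gamma\delta$, and $\mathbb E\psi=\phi$.

The map $x-\delta(x)/4$ is Lipschitz and injective. Change variables by this map, and use $\log(1-y)\ge-y-y^2$ on $[0,1/4]$:

$$1\ge\mathbb E\big[\det(I-\tfrac14\nabla\delta)\,e^{\langle x,\delta\rangle/4-|\delta|^2/32}\big]\ge\mathbb Ee^{(\psi-\phi)/4-\psi/8}.\qquad∎$$

Define

$$\sigma=2\int_0^{1/2}P_\rho(\nabla F)\,d\rho,\qquad U=\operatorname{tr}(\sigma-I-\log\sigma)+|x+\operatorname{div}_\gamma\sigma|^2 .$$

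**Lemma C.2.** The field $\sigma$ is smooth and $0\prec\sigma\preceq I$. For every constant vector $u$, the matrix $\nabla(\sigma u)$ is symmetric. Moreover:

1. $\|\operatorname{div}_\gamma\sigma\|\le2r$ everywhere.
2. $\|\nabla^i(\sigma u)\|_{\rm HS}\le|u|$ for $i=0,1,2$.
3. $\|\sigma^{-1/2}\nabla(\sigma u)\|_{\rm op}\le|u|$.
4. $\mathbb Ee^{U/72}\le e^{\kappa/4}$.

*Proof.* Each $P_\rho(\nabla F)$ is a smooth positive definite Hessian bounded by $I$, which gives the opening assertions. We have $P_\rho\nabla F=\rho^{-1}\nabla P_\rho F$ and $\operatorname{div}_\gamma\nabla P_\rho=-\rho\,\partial_\rho P_\rho$. Since $P_0F=0$,

$$\operatorname{div}_\gamma\sigma=-2P_{1/2}F,\qquad x+\operatorname{div}_\gamma\sigma=2P_{1/2}\delta .$$

This proves 1. Claim 2 follows from (A.2).

For any vector $y$, Cauchy–Schwarz gives $\langle y,\nabla F\,u\rangle^2\le\langle y,\nabla F\,y\rangle|u|^2$. By (A.2), $|\nabla\langle y,\sigma u\rangle|^2\le\langle y,\sigma y\rangle|u|^2$. This is 3.

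Convexity gives $U\le2\int_0^{1/2}P_\rho\psi\,d\rho+8P_{1/2}\psi$. Thus $U/9$ is at most an average of functions $P_\rho\psi$. Jensen's inequality and Lemma C.1 give 4. ∎

Fix $d\ge\max(\dim E,\kappa)$, and put

$$V=e^{U/288-\kappa}+e^{|x|^2/16-d}.$$

Claim 4 and $\mathbb Ee^{|x|^2/4}\le2^{d/2}$ imply

$$\|V\|_4\le2e^{-\kappa/2}.\tag{C.1}$$

The closure on $C_c^\infty(E)$ of

$$\mathcal E(h)=\int(\langle\sigma\nabla h,\nabla h\rangle+Vh^2)\,d\gamma$$

is a Dirichlet form. Let $\mathcal H$ be its nonnegative self-adjoint operator.

We use the following theorem (Davies, 1989, Lemma 2.2.6 and Theorem 2.2.7). Suppose positive continuous functions $a(p),b(p)$ satisfy

$$\operatorname{Ent}_\gamma(h^2)\le a(p)\mathcal E(h)+b(p)\|h\|_2^2$$

for all $p\ge2$ and all $h$ in the form domain. Then

$$\log\|e^{-t\mathcal H}\|_{2\to\infty}\le\int_2^\infty\frac{b(p)}{p^2}\,dp\qquad\text{for }t\ge\int_2^\infty\frac{a(p)}p\,dp.\tag{C.2}$$

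On a probability space, the $2\to\infty$ norm dominates the Hilbert–Schmidt norm.

**Lemma C.3.** We have

$$\log\|e^{-t\mathcal H}\|_{\rm HS}\le\begin{cases}Cd\log(e/t),&0<t\le1,\\ C\kappa,&t\ge4\log(ed/\kappa).\end{cases}$$

*Proof.* Let $h$ be smooth, positive and constant outside a compact set, with $\|h\|_2=1$. Let $x+\theta(x)$ be the Brenier map from $h^2\gamma$ to $\gamma$. Then $\theta\in L^2(\gamma)$, and almost everywhere

$$\log h^2=\log\det(I+\nabla\theta)-\langle x,\theta\rangle-\tfrac12|\theta|^2 .$$

For $0<\lambda\le1$, apply $\log y\le y-1$ to the eigenvalues of $\lambda\sigma(I+\nabla\theta)$. This gives

$$\log\det(I+\nabla\theta)\le\lambda\operatorname{tr}(\sigma\nabla\theta)+\operatorname{tr}(\lambda\sigma-I-\log\lambda\sigma).$$

Multiply by $h^2$ and a smooth cutoff, and integrate. The singular part of the distributional derivative of $\theta$ is positive semidefinite, so integration by parts preserves the upper bound. Removing the cutoff,

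$$\operatorname{Ent}(h^2)\le\int h^2\Big[\operatorname{tr}(\lambda\sigma-I-\log\lambda\sigma)-\Big\langle\theta,\frac{2\lambda\sigma\nabla h}{h}+x+\lambda\operatorname{div}_\gamma\sigma\Big\rangle-\frac{|\theta|^2}2\Big]d\gamma .$$

Complete the square and use $\sigma^2\preceq\sigma$:

$$\operatorname{Ent}(h^2)\le4\lambda^2\int\langle\sigma\nabla h,\nabla h\rangle\,d\gamma+\int U_\lambda h^2\,d\gamma,$$

where $U_\lambda=\operatorname{tr}(\lambda\sigma-I-\log\lambda\sigma)+|x+\lambda\operatorname{div}_\gamma\sigma|^2$. The inequality extends to $h\in C_c^\infty$ by applying it to $(h^2+\eta)^{1/2}$ and letting $\eta\downarrow0$.

We have $U_1=U$ and $U_\lambda\le U+|x|^2+d\log(1/\lambda)$. The definition of $V$ gives $U\le288(\kappa+\log V)$ and $|x|^2\le16(d+\log V)$. Now use $\log V\le yV+\log(1/y)$ with $y=\lambda^2/304$. Writing $a=4\lambda^2$, we obtain

$$\operatorname{Ent}(h^2)\le4\mathcal E(h)+C\kappa\|h\|_2^2,$$

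$$\operatorname{Ent}(h^2)\le a\,\mathcal E(h)+Cd\log(4e/a)\|h\|_2^2\qquad(0<a\le4).$$

Both inequalities extend to the form domain by Fatou's lemma.

For the first bound in the lemma, apply (C.2) with $a(p)=2t/p$. For the second, put $p_0=2d/\kappa$ and take

$$a(p)=4\min(1,p_0/p),\qquad b(p)=C\kappa+Cd\min(1,p/p_0)^2\log(e+p/p_0).$$

Then $\int_2^\infty a(p)\,dp/p=4\log(ed/\kappa)$, and $\int_2^\infty b(p)\,dp/p^2\le C(\kappa+d/p_0)\le C\kappa$. ∎

## D DECOMPOSITION INTO BLOCKS

By (1), it suffices to prove Theorem 3 when $k$ is a large power of 4.

Expand $X=\sum_iZ_ih_i$ in an orthonormal Cameron–Martin basis. Truncate at an index $D$ for which the remainder has $L^2$ norm at most $q(k)/k$. Give $\mathbb R^D$ the norm $\|x\|=\|\sum_{i\le D}x_ih_i\|$. From now on, $K$ and $T$ denote its unit and dual unit balls.

By (G1), $\gamma_E\{\|x\|\le q(n)\}\ge e^{-n}$ for every subspace $E$. In particular, (G3) holds in $\mathbb R^D$ with the Euclidean ball $B_2$. Write $\xi_E$ for the orthogonal projection of $\xi$ onto $E$.

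**Lemma D.1.** For each integer $N\ge1$ there is a subspace $H_N\subset\mathbb R^D$ of codimension at most $9N$ such that every subspace $E\subset H_N$ satisfies:

1. $|\xi_E|\le e\,q(N)$ for all $\xi\in T$.
2. $\gamma_E\{\|x\|\le C_1q(N)\log(eN/n)\}\ge e^{-3n}$ for all real $1\le n\le N$.

Here $C_1\ge1$ depends only on the constants in (1).

*Proof.* Choose $\xi_1,\dots,\xi_N\in T$ successively, each as far as possible from the span of its predecessors. These distances are nonincreasing; call the last one $\varrho$. If $\varrho>0$, bounding the successive conditional Gaussian densities gives

$$e^{-N}\le\gamma\{|\langle\xi_i,x\rangle|\le q(N)\text{ for all }i\}\le(q(N)/\varrho)^N.$$

Thus $\varrho\le eq(N)$, and claim 1 holds on the orthogonal complement of the span. The case $N=1$ also shows that $|\xi|\le eq(1)$ on $T$.

Take $F$ from Appendix C on $\mathbb R^D$, with $r=q(N)$ and $\kappa=N$. Put $\bar\sigma=\mathbb E\nabla F$. The degree-one Hermite component of $F$ is $\bar\sigma x$. By Lemma C.1, $\|I-\bar\sigma\|_{\rm HS}^2\le2N$, so at most $8N$ eigenvalues of $\bar\sigma$ lie below $1/2$. Let $H_N$ be the orthogonal complement of their eigenvectors and of $\xi_1,\dots,\xi_N$.

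Bernstein's inequality states that $|p'(0)|\le2l\sup_{[-1/2,1/2]}|p|$ for polynomials of degree at most $l$. By Hahn–Banach, there is a signed measure $\nu$ on $[-1/2,1/2]$, of total variation at most $2l$, with $\int p\,d\nu=p'(0)$ for these polynomials.

Put $\tilde F=\int P_\rho F\,\nu(d\rho)$. Then $\|\tilde F\|\le2lr$. The difference $\tilde F-\bar\sigma x$ has only Hermite components of degree above $l$. They are the components of $-\delta$, multiplied by factors of size at most $2l2^{-l}$. Since $\mathbb E|\delta|^2\le2N$, Chebyshev's inequality gives

$$\gamma\{\bar\sigma x\in2lrK+4l2^{-l}\sqrt N\,B_2\}\ge\tfrac12 .$$

By (G3) and (1), the Euclidean ball in this display is covered by $e^{3n/2}$ translates of

$$8C_0\,l\,2^{-l}(N/n)^{\beta+1/2}\,rK.$$

For $l=\lceil C\log(eN/n)\rceil$, this set lies in $rK$. Hence (G1) gives

$$\gamma\{\|\bar\sigma x\|\le3lr\}\ge\tfrac12e^{-3n/2}\ge e^{-3n}.$$

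The orthogonal projection onto $E$ is at most $4\bar\sigma^2$. A second use of (G1) proves claim 2. ∎

For dyadic $N$, replace $H_N$ by its intersection with all earlier dyadic subspaces. The spaces are now decreasing, with codimension at most $18N$.

Claim 2 with $n=1$, claim 1 and Gaussian concentration show that the component of $x\sim\gamma$ in $H_N$ has $L^2$ Banach norm at most $Cq(N)\log(eN)$. By (1), this is at most $q(k)/k$ for some dyadic $N_1$ with $k<N_1\le k^C$. We have thus written $X$ as a sum of independent centered Gaussians,

$$X=X^0+X^1,\qquad \dim X^0\le k^C,\qquad(\mathbb E\|X^1\|^2)^{1/2}\le2q(k)/k,\tag{D.1}$$

where $X^0$ is standard on $H_{N_1}^\perp$.

Split $H_{N_1}^\perp$ into the orthogonal blocks $E_*=H_{\sqrt k}^\perp$ and $E_N=H_N\ominus H_{2N}$, for dyadic $\sqrt k\le N<N_1$. Discard zero blocks. Apply Appendix C to each block with the parameters below, and assign it the weight $w$.

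| Block | $d$ | $r$ | $\kappa$ | $w$ |
|---|---|---|---|---|
| $E_*$ | $18\sqrt k$ | $q(1)$ | $\sqrt k$ | $q(k)$ |
| $E_N$, $N\le k$ | $36N$ | $q(N)$ | $N$ | $(N/k)^{\beta+1}$ |
| $E_N$, $N=2^jk$, $j\ge1$ | $36N$ | $3C_1jq(N)$ | $3k/j^2$ | $20j$ |

The last row uses Lemma D.1 with $n=k/j^2$. Since $j=O(\log k)$, every block has $\kappa\ge\sqrt k$ for large $k$.

On every block, $|\xi_E|\le er_E$ for $\xi\in T$. Condition (1) gives

$$\sum_Ew_Er_E\le Cq(k)\Big(1+\sum_{\text{dyadic }N\le k}\frac Nk+\sum_{j\ge1}j^22^{-\alpha j}\Big)\le Cq(k).\tag{D.2}$$

In the last row, $20j\ge4\log(ed/\kappa)$. Lemma C.3 therefore gives

$$\sum_E\log\|e^{-w_E\mathcal H_E}\|_{\rm HS}\le C\Big(\sqrt k\log k+\sum_{\text{dyadic }N\le k}N\log\frac{ek}N+\sum_{j\ge1}\frac k{j^2}\Big)\le Ck.\tag{D.3}$$

## E THE ENVELOPE AND THE ENTROPY BOUND

Work on the sum of the blocks. Define

$$A(z)=\bigoplus_Ew_E\,\sigma_E(z_E),\qquad |u|_w^2=\sum_Ew_E^2|u_E|^2 .$$

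For a constant vector $u$, set $B_u=\nabla(Au)$ and $\Omega_u=\nabla^2\langle u,Au\rangle$. Both matrices are symmetric and block diagonal. Lemma C.2, applied block by block, gives

$$|Au|,\quad\|B_u\|_{\rm HS},\quad\|A^{-1/2}B_uA^{1/2}\|_{\rm op}\ \le\ |u|_w,\tag{E.1}$$

$$\|A\Omega_u\|_{\rm HS},\quad\|A^{1/2}\Omega_uA^{1/2}\|_{\rm op}\ \le\ |u|_w^2 .\tag{E.2}$$

By (D.2) and Lemma C.2(1), there is $\Lambda=Cq(k)$ such that

$$|\xi|_w\le\Lambda,\qquad|\langle\xi,\operatorname{div}_\gamma A\rangle|\le\Lambda\qquad(\xi\in T),\tag{E.3}$$

where $\xi$ is restricted to the sum of the blocks.

Put $s=1/(2\Lambda)$. Let $f$ be smooth, convex and 1-Lipschitz for $\|\cdot\|$, with bounded Hessian. Define

$$v_f(z)=\min_x\Big\{f(x)+\frac1{2s}\langle z-x,A(z)^{-1}(z-x)\rangle\Big\}.$$

**Lemma E.1.** For any two such functions $f$ and $g$,

$$\|f-g\|_2\le2\|v_f-v_g\|_2,\qquad\|\operatorname{div}_\gamma(A\nabla v_f)\|_2\le C\Lambda .$$

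Also $|\nabla v_f|\le C$ and $0\le f-v_f\le C$.

*Proof.* **Derivatives.** The unique minimizer $x(z)$ satisfies

$$x+sA(z)\xi=z,\qquad\xi=\nabla f(x).$$

It is smooth by the implicit function theorem, and $\xi$ obeys (E.3) by Hahn–Banach. Write $B=B_\xi(z)$ and $\Omega=\Omega_\xi(z)$, with $\xi$ held fixed inside these derivatives. Differentiating gives

$$\nabla x=(I+sA\nabla^2f)^{-1}(I-sB),\qquad\nabla\xi=S(I-sB),\tag{E.4}$$

where $S=\nabla^2f\,(I+sA\nabla^2f)^{-1}$. Set

$$\hat S=A^{1/2}SA^{1/2},\qquad\hat B=sA^{-1/2}BA^{1/2}.$$

Convexity gives $0\preceq\hat S\preceq s^{-1}I$, and (E.1) gives $\|\hat B\|_{\rm op}\le1/2$. Differentiating $v=v_f$,

$$\nabla v=\xi-\tfrac s2B\xi,\qquad\nabla^2v=(I-sB)S(I-sB)-\tfrac s2\Omega .\tag{E.5}$$

Since $B$ is block diagonal with $\|sB\|_{\rm op}\le1/2$, we have $|\nabla v|_w\le2\Lambda$ and $|\nabla v|\le2|\xi|\le C$. Comparing $f$ with its tangent plane at $z$ gives

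$$0\le f-v\le\tfrac s2\langle\nabla f,A\nabla f\rangle\le C.$$

**Stable inversion.** The map $z\mapsto x(z)$ is a bounded continuous perturbation of the identity. It is therefore onto, by Brouwer's theorem. Since $\det(I+sA\nabla^2f)\ge1$, equation (E.4) gives

$$|\det\nabla x|\le\det(I-sB)\le e^{-s\operatorname{tr}B}.$$

The ratio of the Gaussian densities at $x(z)$ and $z$ is at most $e^{s\langle z,A\xi\rangle}$. The product of these two bounds is

$$e^{-s\langle\xi,\operatorname{div}_\gamma A\rangle}\le e^{1/2}.$$

The area formula now yields $\int h\,d\gamma\le e^{1/2}\int h(x(z))\,d\gamma(z)$ for all measurable $h\ge0$.

Using $x(z)$ as a competitor in the definition of $v_g(z)$ gives $(f-g)(x(z))\le v_f(z)-v_g(z)$. Hence

$$\|(f-g)_+\|_2^2\le e^{1/2}\|(v_f-v_g)_+\|_2^2 .$$

Exchange $f$ and $g$, and add the two inequalities.

**Second-order bound.** Apply the first identity in (A.1) to the field $A(z)\xi(z)$. By (E.3) and (E.4),

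$$\tfrac12\,\mathbb E\operatorname{tr}\hat S\le\mathbb E\operatorname{tr}[\hat S(I-\hat B)]=\mathbb E\operatorname{tr}(A\nabla\xi)=-\mathbb E\langle\xi,\operatorname{div}_\gamma A\rangle\le\Lambda.\tag{E.6}$$

Now take $W=A\nabla v$, so that $|W|\le2\Lambda$ and $\nabla W=B_{\nabla v}+A\nabla^2v$. By (E.5), $A^{-1/2}(\nabla W)A^{1/2}=M+\Theta$, where

$$M=(I-\hat B)^{\mathsf T}\hat S(I-\hat B),\qquad\Theta=A^{-1/2}\big(B_{\nabla v}-\tfrac s2A\Omega\big)A^{1/2}.$$

The matrix $M$ is positive semidefinite, with $\|M\|_{\rm op}\le5\Lambda$ and $\operatorname{tr}M\le3\operatorname{tr}\hat S$. By (E.1) and (E.2), $\|\Theta\|_{\rm op}\le3\Lambda$. Invariance of the trace under conjugation gives

$$|\operatorname{tr}(\Theta^2)|\le\|B_{\nabla v}-\tfrac s2A\Omega\|_{\rm HS}^2\le9\Lambda^2 .$$

Consequently,

$$\operatorname{tr}[(\nabla W)^2]=\operatorname{tr}(M^2)+2\operatorname{tr}(M\Theta)+\operatorname{tr}(\Theta^2)\le33\Lambda\operatorname{tr}\hat S+9\Lambda^2 .$$

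The second identity in (A.1), together with (E.6), gives $\mathbb E(\operatorname{div}_\gamma W)^2\le C\Lambda^2$. Both fields used in (A.1) are Lipschitz, because $0\preceq S\preceq\nabla^2f$ is bounded. ∎

**Proof of Theorem 3.** Let $\mathcal H=\sum_Ew_E\mathcal H_E$, where each summand acts on its own block. Then $e^{-\mathcal H}$ is the tensor product of the operators $e^{-w_E\mathcal H_E}$. By (D.3), the number of eigenvalues of $\mathcal H$ not exceeding $k$ is at most

$$e^{2k}\|e^{-\mathcal H}\|_{\rm HS}^2\le e^{Ck}.$$

Let $\mathcal S$ be the span of their eigenfunctions and the constants.

Put $\bar v=v_f-\mathbb Ev_f$. Its gradient is bounded by a constant, so Gaussian concentration gives $\|\bar v\|_4\le C$. Smooth cutoffs show that $\bar v$ is in the form domain of $\mathcal H$. Integration by parts against test functions then shows that it is in the operator domain, with

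$$\mathcal H\bar v=-\operatorname{div}_\gamma(A\nabla v_f)+\sum_Ew_EV_E\,\bar v .$$

By Lemma E.1, (C.1) and (1),

$$\|\mathcal H\bar v\|_2\le Cq(k)+C(\log k)^2e^{-\sqrt k/2}\le Cq(k).$$

The spectral theorem places $v_f$ within $Cq(k)/k$ of $\mathcal S$.

Restrict each $f\in\mathcal C$ to the sum of the blocks, and mollify it with uniform error at most $q(k)/k$. The resulting envelopes have $L^2$ norm at most $C$. Their projections onto $\mathcal S$ can be divided into at most

$$(Ck/q(k))^{\dim\mathcal S}\le\exp(e^{Ck})$$

sets of diameter $q(k)/k$. By Lemma E.1, two functions assigned to the same set are within $Cq(k)/k$ in $L^2$ of the law of $X^0$. By (D.1) and the Lipschitz condition, the same holds in $L^2(\mu)$. Choose one member of $\mathcal C$ from each nonempty set. ∎

## F THE ESTIMATOR AND COMPLETION OF THE PROOFS

Let $k$ be the largest power of 4 for which the net of Theorem 3 has guaranteed size at most $M=\lfloor e^{\sqrt m}\rfloor$. Then $k\asymp\log m$ and $q(k)/k\asymp\epsilon_m$. The estimator does not use $k$.

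### F.1 Estimating the law

Let $n=\lfloor m/2\rfloor$. Given $X_1,\dots,X_n$, let $\hat\mu$ be the law of $n^{-1/2}\sum_{i\le n}Z_iX_i$, with fresh standard normals $Z_i$. We claim that the quadratic Wasserstein distance for the norm of $\mathbb X$ satisfies

$$\mathbb E\,W_2(\hat\mu,\mu)^2\le C\epsilon_m^2.\tag{F.1}$$

Decompose each input as in (D.1). Given $Z$, the vector $n^{-1/2}\sum_iZ_iX_i^1$ has the law of $n^{-1/2}|Z|X^1$. Its overall mean squared norm is therefore $\mathbb E\|X^1\|^2\le C\epsilon_m^2$.

In the standard coordinates of $X^0$, the other part has law $N(0,\hat\Sigma)$, where $\hat\Sigma$ is a sample covariance in dimension at most $k^C$. Couple it linearly to $N(0,I)$, and use $\|x\|\le eq(1)|x|$. The expected squared cost is at most

$$C\,\mathbb E\|\hat\Sigma^{1/2}-I\|_{\rm HS}^2\le C\,\mathbb E\|\hat\Sigma-I\|_{\rm HS}^2\le Ck^C/n .$$

The triangle inequality proves (F.1).

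### F.2 Choosing a net and fitting

Since $\mathbb X$ is separable, $\mathcal C$ is compact and metrizable under pointwise convergence. Fix a countable dense subset. All members of $\mathcal C$ are bounded by $b(x)=1+\|x\|$, so this subset is also dense in $\mathcal C$ in $L^2$ of any law with a second moment.

Enumerate the $M$-tuples from this subset. Choose the first whose covering radius for $\mathcal C$ in $L^2(\hat\mu)$ is within $1/m$ of the infimum. This choice is measurable; call it $\mathcal N$.

For $f,g\in\mathcal C$, the distances in $L^2(\mu)$ and $L^2(\hat\mu)$ differ by at most $2W_2(\hat\mu,\mu)$. By Theorem 3, the covering radius of $\mathcal N$ in $L^2(\mu)$ is at most

$$C\epsilon_m+4W_2(\hat\mu,\mu)+1/m.$$

Let $\hat f\in\mathcal N$ be the first minimizer of the average of $g(X_t)^2-2Y_tg(X_t)$ over the remaining pairs. The population score is $\|g-f\|_2^2-\|f\|_2^2$. All scores are dominated by $b^2+2|Y|b$, whose second moment is bounded uniformly in $f$.

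Condition on $\mathcal N$. Symmetrization and the maximal inequality for Rademacher sums bound the expected largest deviation of the scores by $C\sqrt{\log(2M)/m}\le Cm^{-1/4}$. Together with (F.1), this gives

$$\mathbb E\|\hat f-f\|_{L^2(\mu)}^2\le C\epsilon_m^2+Cm^{-1/4}\le C\epsilon_m^2 .$$

This proves Theorem 4. With Section 4.1 and Appendix B.2, it proves Theorem 1. ∎

### F.3 Upper bounds in Corollary 5

Build $\hat f$ from half of the queries. Estimate $\int f\,d\mu$ by $\int\hat f\,d\mu$ plus the average of $f-\hat f$ at $\lfloor m/2\rfloor$ fresh inputs. The mean squared error is at most $C\epsilon_m^2/m$.

For deterministic recovery, put $n=\frac23\log m$. By (G2), $X\in q(n)K+3\sqrt nB_\mu$ with probability at least $1-e^{-n}$. By (G3), this set is covered by at most $m$ balls of radius $7q(n)$. Query their centers and predict by the nearest center. One of the balls contains zero, so the error is at most $7q(n)$ on the covered set and at most $\|X\|+7q(n)$ elsewhere. By Cauchy–Schwarz and (1), the $L^2(\mu)$ error is at most $7q(n)+Ce^{-n/4}\le Cq(\log m)$. ∎
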